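# Hiding Statistical Dependencies from the Maximum Norm: One Bit per Coordinate

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how much dependence can be hidden from the Kac independence measure (KacIM), the maximum norm of the difference between joint and product-marginal characteristic functions, by applying an increasing function to each coordinate. The answer is exactly one bit per coordinate. For arbitrary random vectors of total dimension $d$ with KacIM equal to $\kappa$, the mutual information on any rectangular grid with $B$ cells is at most $d+2\log_2(1+2^d\sqrt{B\kappa})$ bits. The term $d$ and the scale $B\kappa$ are optimal. We also determine all distributions whose KacIM can be driven to zero. They are those that become independent when each coordinate axis is folded along a non-crossing pairing of its non-atomic points. As consequences, no Gaussian dependence can be hidden, and the least KacIM between a variable and an atomless function of it with $m$ monotone pieces is of order $1/m$. In contrast, distance correlation can be driven to zero for every pair with continuous marginals.

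## 1 Introduction

Dependence measures serve as test statistics and as objectives for feature extraction and representation learning (e.g. Gretton et al. (2005), Székely et al. (2007)). The variables they are applied to seldom have a canonical scale. A quantity may be recorded directly or through its logarithm, or pass through a learned monotone activation. Such changes preserve all ranks and all information, but they change most dependence measures.

Daniušis et al. (2022) proposed the Kac independence measure (KacIM), which gives equal weight to all frequencies of the characteristic function. One of their reasons was that a weighting function may discard information. This raises the question of how much information the unweighted measure can still miss when the scales are chosen badly.

In this study, we answer that question without assumptions on moments, densities or atoms. Section 2 reviews earlier work. Section 3 contains the two main results, an information inequality (Theorem 1) and a characterization of the dependence that can be hidden (Theorem 2). Section 4 shows that the inequality is sharp and treats functional dependence, Gaussian vectors and class labels. Section 5 summarizes the results and their limitations.

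## 2 Previous work

The sensitivity of dependence measures to marginal distributions is well known. Böttcher (2020) documents it for distance correlation, and copula-based measures (e.g. Póczos et al. (2012)) remove it by passing to ranks. We instead keep the measure fixed and study its worst case.

### 2.1 Characteristic-function-based methods

Let $X\in\mathbb R^{d_X}$ and $Y\in\mathbb R^{d_Y}$ be random vectors. Put $Z=(X,Y)$ and $d=d_X+d_Y$, and let $\mu_j$ be the law of the coordinate $Z_j$. With $\nu:=P_{X,Y}-P_X\otimes P_Y$, KacIM is

$$\kappa(X,Y):=\sup_{\alpha,\beta}|\phi_{X,Y}(\alpha,\beta)-\phi_X(\alpha)\phi_Y(\beta)|=\sup_{\gamma\in\mathbb R^d}\Big|\int e^{i\gamma^Tz}\,d\nu(z)\Big|, \tag{1}$$

where $\phi$ denotes the characteristic function (CF). It was developed further by Daniušis et al. (2025) under the name uniform Fourier dependence measure. Weighted $L^2$ norms of the same difference go back to Feuerverger (1993) and Székely et al. (2007).

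Let $I(X;Y)$ be the mutual information in bits. Pinsker's inequality gives $\kappa^2\le 2\ln 2\cdot I(X;Y)$. Bounds in the other direction are usually derived from smoothing inequalities of Esseen and Zolotarev type (see Bobkov (2016)). To use these with the uniform distance between CFs, one needs information on the tails or the concentration of the laws. Dyson (1953) showed that some such information is necessary. A law on the positive half-line that is spread evenly over many logarithmic scales has a CF uniformly close to that of its mirror image. His example is the prototype of the folds below.

Improving a Fourier transform by a change of variable is also a classical subject. For instance, every real continuous function on the circle has Fourier coefficients $o(1/n)$ after a suitable homeomorphism (Saakyan (1979)). Kozma and Olevskiĭ (2023) survey this area. Our Lemma 2 uses a dyadic random homeomorphism in the spirit of Dubins and Freedman (1967). The idea that random maps produce Fourier decay appears, for example, in Ekström (2016). Non-crossing pairings are familiar from the coding of real trees (Le Gall and Paulin (2008)).

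**Motivation and connection to the previous work.** These results leave two questions which, to our knowledge, have not been considered.

1.) Dyson's example suggests that a small value of (1) implies nothing unless the marginals are controlled. Is there nevertheless a reverse inequality valid for all distributions?

2.) His example rests on a reflection. What other mechanisms can make (1) small when only the scales of the coordinates are changed?

## 3 Hidden dependence

A *recalibration* is a map $f(z)=(f_1(z_1),\dots,f_d(z_d))$ in which each $f_j:\mathbb R\to\mathbb R$ is continuous and strictly increasing. Let $\kappa_f$ be the KacIM between the two blocks of $f(Z)$, and define

$$\kappa_*(X,Y):=\inf_f\kappa_f\ \le\ \kappa(X,Y). \tag{2}$$

We say that the dependence *can be hidden* if $\kappa_*(X,Y)=0$. Affine recalibrations only relabel frequencies and phases, so they leave $\kappa$ unchanged.

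If $p(x)=\int e^{i\xi x}\,dm(\xi)$ for a finite complex measure $m$, let $\|p\|:=|m|(\mathbb R)$. This norm is submultiplicative and invariant under invertible affine changes of $x$. The functions $1$, $e^{-x^2}$ and $(1-|x|)_+$ are CFs and so have norm $1$. By Fubini's theorem,

$$\Big|\int\prod_{j=1}^dp_j(z_j)\,d\nu(z)\Big|\le\kappa(X,Y)\prod_{j=1}^d\|p_j\|. \tag{3}$$

For continuous, piecewise linear $p$ with compact support we use the Carlson–Beurling inequality

$$\|p\|^4\le\int p^2\cdot\int (p')^2. \tag{4}$$

To obtain it, apply the Cauchy–Schwarz inequality with weight $1+a^2\xi^2$ and Plancherel's identity. This gives $\|p\|^2\le\frac1{2a}\int(p^2+a^2(p')^2)$, which we minimize over $a>0$.

### 3.1 Information bound

Points $t_1<\dots<t_{b-1}$ cut the line into $b$ *bins* $(-\infty,t_1],(t_1,t_2],\dots,(t_{b-1},\infty)$. The indicator of a bin does not have finite norm. However, if a function may occupy two bins, not necessarily adjacent, there is a partition of unity whose total norm is bounded independently of the lengths of the bins.

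**Lemma 1.** *For any $b$ bins there are finitely many functions $p_a\ge0$, each vanishing outside a union of at most two bins, such that $\sum_ap_a=1$ and $\sum_a\|p_a\|\le4b$.*

*Proof.* For $b\le2$ take the constant $1$. Otherwise let $n=b-1$, and call the intervals $(t_i,t_{i+1})$ gaps.

*Construction.* We use the single-linkage tree of the cut points. Its root is $[t_1,t_n]$. If a node $J$ is not a single point, delete a longest gap in it and denote the length of that gap by $\ell_J$. The two remaining closed intervals $J',J''$ are the children of $J$. There are $n$ leaves and $n-1$ internal nodes.

Let $w_J$ be the value of $\ell$ at the parent of $J$, with $w_J=\infty$ at the root. Then $\ell_J\le w_J$. Each of the two bins adjacent to $J$ has length at least $w_J$, because it is unbounded or was deleted at a strict ancestor of $J$.

Let $T_{J,r}(x):=(1-\operatorname{dist}(x,J)/r)_+$, with $T_{J,\infty}:=1$. Define

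$$p_J:=T_{J,w_J}\ \text{ at a leaf},\qquad p_J:=T_{J,w_J}-T_{J,\ell_J}\ \text{ at an internal node}.$$

Each $p_J$ is nonnegative and vanishes outside the two bins adjacent to $J$. We have $T_{J,\ell_J}=T_{J',w_{J'}}+T_{J'',w_{J''}}$, since the two ramps add up to $1$ on the deleted gap. Hence $\sum_Jp_J$ telescopes to $1$.

*Norm of one term.* At a leaf, $\|p_J\|=1$. At an internal node put

$$s:=\ell_J/w_J,\qquad e_J:=|J|\Big(\frac1{\ell_J}-\frac1{w_J}\Big)=(1-s)\frac{|J|}{\ell_J}\ \ge\ 1-s.$$

We claim that $\|p_J\|\le3e_J^{1/4}$. If $s=1$, then $p_J=0$.

If $1/4\le s<1$, then $p_J$ is a sum of two triangular functions $p$, each with $\int p^2=(1-s)^2w_J/3$ and $\int(p')^2=(1-s)/\ell_J$. By (4), each satisfies $\|p\|^4\le(1-s)^3/(3s)\le\frac43e_J$.

If $s<1/4$, then for $\ell_J\le r<\infty$ inequality (4) gives

$$\|T_{J,r}\|^4\le\frac{2|J|}r+\frac43\le\frac{10}3\frac{|J|}{\ell_J}\le\frac{40}9e_J,$$

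and the same bound holds for $r=\infty$. Since $40/9<(3/2)^4$, the claim follows in both cases.

*Summation.* Write $|J|$ as the sum of the lengths of the gaps in $J$. A gap $G$ lies in the node where it is deleted and in the ancestors of that node. Along this chain, $1/\ell_J-1/w_J$ telescopes to $1/|G|$. Each gap therefore contributes exactly $1$ to $\sum_Je_J$, so $\sum_Je_J=n-1$. Concavity gives $\sum_Je_J^{1/4}\le n-1$, and the total norm is at most $n+3(n-1)\le4b$. ∎

A *grid* is a choice of $b_j$ bins for each coordinate $j$. It has $B=b_1\cdots b_d$ cells. Let $\bar X$ and $\bar Y$ be the vectors of bin indices of $X$ and $Y$.

**Theorem 1.** *Arbitrary random vectors $X$ and $Y$ have the following properties:*

1. *For every grid,*
$$I(\bar X;\bar Y)\le d+2\log_2\Big(1+2^d\sqrt{B\,\kappa_*(X,Y)}\Big). \tag{5}$$
2. *If the dependence can be hidden, then $I(X;Y)\le d$.*

*Proof.* Property *1.* A recalibration carries a grid to a grid with the same bin indices. It therefore suffices to prove (5) with $\kappa$ in place of $\kappa_*$.

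Apply Lemma 1 to each coordinate and take tensor products. This gives partitions of unity $(p_a)$ on $\mathbb R^{d_X}$ and $(q_c)$ on $\mathbb R^{d_Y}$. The function $p_a$ vanishes outside a set $A_a$ of at most $2^{d_X}$ cells of the $X$-grid. Likewise $q_c$ vanishes outside a set $A'_c$ of at most $2^{d_Y}$ cells of the $Y$-grid.

Let $N_a$ and $N'_c$ be the products of the norms of the factors of $p_a$ and $q_c$. Put $N=\sum_aN_a$, $N'=\sum_cN'_c$ and $\delta=\sqrt{\kappa NN'}\le2^d\sqrt{B\kappa}$. Define

$$u_a:=\mathbb Ep_a(X)+\delta N_a/N,\qquad v_c:=\mathbb Eq_c(Y)+\delta N'_c/N'.$$

Both families sum to $1+\delta$. By (3),

$$\mathbb E[p_a(X)q_c(Y)]\le\mathbb Ep_a(X)\,\mathbb Eq_c(Y)+\kappa N_aN'_c\le u_av_c.$$

Consequently, for all cells $x$ and $y$,

$$\mathbb P(\bar X=x,\bar Y=y)\le U(x)V(y),\qquad U(x):=\sum_{a:\,x\in A_a}u_a,\quad V(y):=\sum_{c:\,y\in A'_c}v_c.$$

The total masses of $U$ and $V$ are at most $2^{d_X}(1+\delta)$ and $2^{d_Y}(1+\delta)$. Normalizing them to probability vectors $\tilde U,\tilde V$, we get $P_{\bar X,\bar Y}\le2^d(1+\delta)^2\,\tilde U\otimes\tilde V$. With $D$ denoting relative entropy,

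$$I(\bar X;\bar Y)+D(P_{\bar X}\|\tilde U)+D(P_{\bar Y}\|\tilde V)=D(P_{\bar X,\bar Y}\|\tilde U\otimes\tilde V)\le d+2\log_2(1+\delta).$$

This proves (5).

Property *2.* follows because $I(X;Y)$ is the supremum of $I(\bar X;\bar Y)$ over all grids (Dobrushin's theorem, see Pinsker (1964)). ∎

### 3.2 Random recalibrations

We now turn to upper bounds on $\kappa_*$. We prescribe the logarithmic slope of each $f_j$ and perturb it at random. At every frequency, only the region where all coordinates oscillate slowly will then contribute to (1). The randomness rules out resonances between coordinates, even when their joint law is singular.

We write $|A|$ for Lebesgue measure. A signed measure $\omega$ on $(0,1)^d$ is called *regular* if $|\omega|(\{z:z_j\in A\})\le4|A|$ for every $j$ and every Borel set $A$. In particular, its total variation is at most $4$.

**Lemma 2.** *Let $h_1,\dots,h_d:(0,1)\to[0,1]$ be Borel, and let $L\to\infty$ through powers of two. Put*

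$$S(\gamma):=\{z\in(0,1)^d:\ |\gamma_j|e^{Lh_j(z_j)}<L^8\text{ for all }j\}.$$

*There are independent random continuous strictly increasing functions $f_j$ on $[0,1]$, the law of $f_j$ depending only on $h_j$ and $L$, with the following properties:*

1. *$f_j(0)=0$, and $f_j(v)-f_j(u)\le2\int_u^ve^{Lh_j}$ for $u<v$.*
2. *For every regular $\omega$,*
$$\sup_\gamma\Big|\int e^{i\gamma^Tf}\,d\omega\Big|\le\sup_\gamma\Big|\int_{S(\gamma)}e^{i\gamma^Tf}\,d\omega\Big|+R_L,$$
*where $R_L\to0$ in probability.*

*Proof.* Let $G_j(u)=\int_0^ue^{Lh_j}$. For a dyadic interval $Q=[a,b]$, set

$$\Lambda_{j,Q}(u):=\min\{G_j(u)-G_j(a),\,G_j(b)-G_j(u)\}\quad\text{for }u\in Q,$$

and $\Lambda_{j,Q}:=0$ elsewhere. With independent $\theta_{j,Q}$ uniform on $[-1,1]$, define

$$f_j:=G_j+\sum_{k\ge1}2^{-k-1}\sum_{|Q|=2^{-k}}\theta_{j,Q}\Lambda_{j,Q}.$$

The increments of each inner sum are bounded in absolute value by those of $G_j$. So the increments of $f_j$ lie between $1/2$ and $3/2$ times those of $G_j$. This gives continuity, strict monotonicity and Property *1.*

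*One frequency.* Fix $j$, $k\ge1$, $\gamma$ and $\epsilon>0$. Let $A=\{u:|\gamma_j|e^{Lh_j(u)}\ge16^k\}$. We claim that every deterministic Borel set $W\subset\{z:z_j\in A\}$ satisfies

$$\mathbb P\Big(\Big|\int_We^{i\gamma^Tf}\,d\omega\Big|>16\cdot2^{-k}+\epsilon\Big)\le4\exp(-\epsilon^22^k/64). \tag{6}$$

Condition on all the variables except the $\theta_{j,Q}$ with this $j$ and $|Q|=2^{-k}$. The integrals over the $2^k$ sets $W\cap\{z_j\in Q\}$ are then independent, and each has modulus at most $4\cdot2^{-k}$.

Call $u\in A\cap Q$ exceptional if $|A\cap[a,u]|<4^{-k}$ or $|A\cap[u,b]|<4^{-k}$. Exceptional points have measure at most $2\cdot4^{-k}$ in each $Q$. Their total contribution to the integral therefore has modulus at most $8\cdot2^{-k}$.

At any other point of $A\cap Q$ we have $|\gamma_j|\Lambda_{j,Q}(u)\ge4^k$. Since $|\mathbb Ee^{it\theta}|\le1/|t|$, the conditional mean of the integrand there has modulus at most $2\cdot2^{-k}$. Thus the conditional mean of the whole integral has modulus at most $16\cdot2^{-k}$. Hoeffding's inequality, applied to the real and imaginary parts with deviation $\epsilon/\sqrt2$, gives (6).

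*All frequencies.* Let $\Gamma=L^{-1}e^{-L}\mathbb Z^d$. Since $0\le f_j\le2e^L$, moving $\gamma$ to the nearest point of $\Gamma$ changes $\int e^{i\gamma^Tf}d\omega$ by at most $4d/L$. It remains to bound the integral over the complement of $S(\gamma)$, uniformly over $\gamma\in\Gamma$.

Define $k_0$ by $2^{k_0}=L^2$, so that $16^{k_0}=L^8$. There are two cases.

- If $\max_j|\gamma_j|<16^{k_0}$, split the complement into $d$ sets according to the first $j$ for which the defining inequality of $S(\gamma)$ fails. Apply (6) to each set with $k=k_0$.
- If $16^k\le\max_j|\gamma_j|<16^{k+1}$ with $k\ge k_0$, then $S(\gamma)$ is empty. Apply (6) to $W=(0,1)^d$ with this $k$ and a maximizing $j$.

By the union bound, all these integrals have modulus at most $d(16L^{-2}+\epsilon)$, except with probability at most

$$4d\sum_{k\ge k_0}\big(3\cdot16^{k+1}Le^L\big)^d\exp(-\epsilon^22^k/64).$$

Every term has $L\le2^{k/2}$, so the sum tends to zero. As $\epsilon$ is arbitrary, Property *2.* follows. ∎

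**Reduction to the cube.** For each $j$, add to one half of the non-atomic part of $\mu_j$ a multiple of the standard normal law, so as to obtain a probability measure. Its distribution function is a homeomorphism from $\mathbb R$ onto $(0,1)$. After this recalibration, $Z\in(0,1)^d$ and the non-atomic part of each $\mu_j$ has density at most $2$. The $j$-th marginal of $|\nu|$ is at most $2\mu_j$. Hence $\nu$ is regular when no $\mu_j$ has atoms.

**Corollary 1.** *If no coordinate has atoms, then*

$$\kappa_*(X,Y)\le\sup_{x,y}|F_{X,Y}(x,y)-F_X(x)F_Y(y)|,$$

*where $F$ denotes the distribution function.*

*Proof.* The right side is unchanged by recalibration. Reduce to the cube and use Lemma 2 with $h_j(u)=u$. Then $S(\gamma)$ is a box $\prod_j(0,t_j)$, possibly empty. On this box,

$$|\gamma_jf_j(z_j)|\le2|\gamma_j|e^{Lz_j}\le2/L$$

unless $z_j$ lies in an interval of length $9L^{-1}\ln L$. Thus $\int_{S(\gamma)}e^{i\gamma^Tf}d\nu=\nu(S(\gamma))+o(1)$ uniformly in $\gamma$, and the claim follows. ∎

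### 3.3 Characterization by folds

A *fold* is a Borel map $\sigma:\mathbb R\to\mathbb R$ with $\sigma\circ\sigma=\mathrm{id}$ that maps $[x,\sigma(x)]$ into itself whenever $x<\sigma(x)$. We call these intervals *arcs*. Any two arcs are nested or disjoint, so a fold is a non-crossing pairing of some of the points of the line. The identity and $x\mapsto-x$ are folds. So is the map that reflects each of several disjoint closed intervals about its midpoint.

The *folded value* of $x$ is $\pi(x):=\min\{x,\sigma(x)\}$. It records the pair to which $x$ belongs. If a set $A$ is $\sigma$-invariant, then $x\in A$ is equivalent to $\pi(x)\in A$.

**Theorem 2.** *For arbitrary random vectors $X$ and $Y$, the following are equivalent:*

1. *$\kappa_*(X,Y)=0$.*
2. *There are folds $\sigma_1,\dots,\sigma_d$, with $\sigma_j$ fixing every atom of $\mu_j$, such that $(\pi_j(Z_j))_{j\le d_X}$ and $(\pi_j(Z_j))_{j>d_X}$ are independent.*

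*Proof.* **1 implies 2.** Choose recalibrations $f^{(n)}$ with $\kappa_{f^{(n)}}\to0$. Let $C_j$ be the countable set consisting of the rationals and the atoms of $\mu_j$. By Helly's selection theorem and a diagonal argument, we may assume that the limits

$$\zeta_{j,r,s}(x):=\lim_n\frac{f_j^{(n)}(x)-f_j^{(n)}(r)}{f_j^{(n)}(s)-f_j^{(n)}(r)}\in[-\infty,\infty]$$

exist for all $j$, all $r<s$ in $C_j$ and all $x\in\mathbb R$. Each limit function is nondecreasing, equals $0$ at $r$ and equals $1$ at $s$. Define Borel maps into a countable product of copies of $[0,1]$ by

$$H_j(x):=\Big(\exp\big(-(\zeta_{j,r,s}(x)-c)^2\big)\Big)_{r<s\text{ in }C_j,\ c\in\{0,1\}},$$

where $\exp(-\infty)=0$.

Every monomial $M_j$ in the entries of $H_j$ is a bounded pointwise limit of functions $p_n\circ f_j^{(n)}$ with $\|p_n\|\le1$. Applying (3) to the recalibrated pair and using dominated convergence, we get $\int\prod_jM_j(z_j)\,d\nu=0$. By the Stone–Weierstrass theorem, the image of $\nu$ under $(H_1,\dots,H_d)$ is zero. This means that $(H_j(Z_j))_{j\le d_X}$ and $(H_j(Z_j))_{j>d_X}$ are independent.

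We next identify the fibres of $H_j$, dropping the index $j$. If $H(x)=H(y)$, then for each $r,s$ the values $\zeta_{r,s}(x)$ and $\zeta_{r,s}(y)$ are equal or both infinite. When $x\le r<s\le y$, the first is at most $0$ and the second is at least $1$. Therefore

$$H(x)=H(y),\quad x\le r<s\le y\quad\Longrightarrow\quad\zeta_{r,s}(x)=-\infty,\quad\zeta_{r,s}(y)=+\infty. \tag{7}$$

Suppose that $x<y$ and $H(x)=H(y)$. Neither point is in $C$, since taking $r=x$ or $s=y$ would contradict (7).

Now let $v\in(x,y)$ and $v'\notin(x,y)$. Choose rationals with $x<r<v<s<y$. Then $\zeta_{r,s}(v)\in[0,1]$, whereas $\zeta_{r,s}(v')$ is infinite by (7) and monotonicity. Hence $H(v)\ne H(v')$.

Taking $v'=x$ shows that every fibre has at most two points. Let $\sigma$ exchange the points of each two-point fibre and fix all other points. We have shown that $\sigma$ preserves its arcs and fixes the atoms.

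For measurability we use the Lusin–Souslin theorem: an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (Kechris (1995), §15.A). Applied to the first projection of $\{(x,y):x\ne y,\ H(x)=H(y)\}$, it shows that $\sigma$ is Borel. Applied to $H$ on $\{x:x\le\sigma(x)\}$, it shows that $\pi$ is a Borel function of $H$. The folded vectors are therefore independent.

**2 implies 1.** Reduce to the cube, transporting the folds to $(0,1)$. Write $\pi(z)=(\pi_j(z_j))_j$. By assumption, $\nu$ annihilates every bounded Borel function of $\pi(z)$. Apply Lemma 2 with

$$h_j(u):=|u-\sigma_j(u)|.$$

This choice has three consequences.

(a) Since $h_j\circ\pi_j=h_j$, the indicator of $S(\gamma)$ is a function of $\pi(z)$.

(b) On an arc with endpoint $u$ we have $h_j\le h_j(u)$. Hence $|f_j(u)-f_j(\pi_j(u))|\le2e^{Lh_j(u)}$. The left side is zero if $h_j(u)=0$.

(c) Distinct arcs of equal length are disjoint, so $\{h_j=t\}$ is finite for every $t>0$. Thus the image of Lebesgue measure under $h_j$ has no atoms in $(0,1]$. On the set

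$$E_j(\gamma):=\{u:\ h_j(u)>0,\ L^{-1}<|\gamma_j|e^{Lh_j(u)}<L^8\},$$

the function $h_j$ is confined to an interval of length $9L^{-1}\ln L$. It follows that $\sup_\gamma|E_j(\gamma)|\to0$.

Suppose first that there are no atoms, so that $\nu$ is regular. By (a),

$$\int_{S(\gamma)}e^{i\gamma^Tf(\pi(z))}\,d\nu(z)=0.$$

By (b), the phases $\gamma^Tf(z)$ and $\gamma^Tf(\pi(z))$ differ by at most $2d/L$ on $S(\gamma)$, unless $z_j\in E_j(\gamma)$ for some $j$. Hence

$$\Big|\int_{S(\gamma)}e^{i\gamma^Tf(z)}\,d\nu(z)\Big|\le\frac{8d}L+8\sum_j|E_j(\gamma)|.$$

By (c) and Lemma 2, $\kappa_f\to0$ in probability, so $\kappa_*=0$.

In general, partition the cube into countably many product sets $A=\prod_jA_j$, where $A_j$ is either a single atom of $\mu_j$ or the set of all its non-atoms. The folds fix atoms, so the indicator of $A$ is a function of $\pi(z)$. Thus $\nu|_A$ also annihilates all bounded Borel functions of $\pi(z)$.

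If all coordinates of $A$ are atomic, this gives $\nu|_A=0$. Otherwise the atomic coordinates multiply $e^{i\gamma^Tf}$ by a constant of modulus one, and $\nu|_A$ is a regular measure in the remaining coordinates. The preceding argument, with the same random functions $f_j$, shows that

$$\sup_\gamma\Big|\int_Ae^{i\gamma^Tf}\,d\nu\Big|\to0\quad\text{in probability}.$$

These suprema are bounded by the summable numbers $|\nu|(A)$. Dominated convergence gives $\mathbb E\kappa_f\to0$, and again $\kappa_*=0$. ∎

The proof applies without change to $\nu=P-P'$ for any two laws on $\mathbb R^d$, with $\mu_j$ the marginals of $(P+P')/2$. A common recalibration can therefore make two CFs arbitrarily close in the uniform norm exactly when some folds fixing the atoms make the two laws equal. In this sense, folds account for all instances of Dyson's phenomenon.

### 3.4 Comparison to the related approaches

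**Distance correlation.** If $X_1$ and $Y_1$ have no atoms, the infimum of distance correlation over recalibrations is zero, even when $X=Y$.

To see this, let $t$ be a median of $Y_1$ and let $\mathbb P(X_1>s)=p\in(0,1)$. Choose uniformly bounded recalibrations under which $X_1$ tends almost surely to $\mathbf 1\{X_1>s\}$, $Y_1$ tends to $\mathbf 1\{Y_1>t\}$, and all other coordinates tend to zero. Squared distance covariance is the expectation of a continuous function of finitely many independent copies (Székely et al. (2007)), so it passes to the limit. For two indicators, distance correlation is the absolute value of Pearson's correlation. Here this is at most $\sqrt{p/(1-p)}$, which tends to zero with $p$.

Distance correlation can thus miss infinitely many bits, while KacIM misses at most $d$. This gives a precise form to the original motivation for dropping the weighting function.

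**Mutual information.** Inequality (5) is a reverse counterpart of Pinsker's bound that holds for all distributions. The grid cannot be omitted: Section 4.2 gives pairs with $I(X;Y)=\infty$ and arbitrarily small positive KacIM.

## 4 Examples

### 4.1 Sharpness of the information bound

**Corollary 2.** *Theorem 1 is optimal in the following respects:*

1. *For all $d_X,d_Y$ there are a pair and a grid with $\kappa_*=0$ and $I(\bar X;\bar Y)=I(X;Y)=d$.*
2. *For fixed $d_X,d_Y$, the factor $B$ in (5) cannot be replaced by any function that is $o(B)$.*
3. *For $d=2$, the coefficient $2$ of the logarithm cannot be decreased.*

*Proof.* Property *1.* Let $U_1,\dots,U_{d_X},V_1,\dots,V_{d_Y}$ be independent and uniform on $(0,1)$. Let $r_j(u)=\pm1$ according to the $j$-th binary digit of $u$, and put

$$X_j=r_j(V_1)U_j,\qquad Y_j=r_j(U_1)V_j.$$

The folds $x\mapsto-x$ make $X$ and $Y$ independent, so $\kappa_*=0$ by Theorem 2. The vectors $X$ and $Y$ are uniform on $(-1,1)^{d_X}$ and $(-1,1)^{d_Y}$. Their joint density equals $1$ on a finite union of dyadic cells and $0$ elsewhere. On those cells it is $2^d$ times the product density, so both informations equal $d$.

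Property *2.* Fix an integer $K>2^d$. Cut each side of $(0,1)^d$ into $Km$ equal bins, and let $Z$ be uniform on the cells whose indices sum to a multiple of $K$. Then $X$ and $Y$ are uniform, $B=(Km)^d$, and $I(\bar X;\bar Y)=\log_2K>d$.

In each variable, the density of $\nu$ has period $1/m$ and mean zero. So the $\nu$-measure of a box with a corner at the origin equals that of a subset of one period cube. Both $P_{X,Y}$ and $P_X\otimes P_Y$ give that cube mass $m^{-d}$. Corollary 1 yields $\kappa_*\le m^{-d}=K^d/B$. Now let $m\to\infty$.

Property *3.* We use the classical van der Corput–Hammersley construction. Cut each side of the unit square into $2^k$ equal bins. Let $Z$ be uniform on the cells $(i,i')$ in which the $k$ binary digits of $i'$ are those of $i$ reversed. Then $I(\bar X;\bar Y)=k$ and $B=4^k$.

Every dyadic rectangle of area $2^{-k}$ contains exactly one occupied cell, so it has $\nu$-measure zero. The binary expansion of $u$ splits $(0,u]\times(0,v]$ into at most $k$ strips with dyadic bases and one strip of width less than $2^{-k}$. Each strip is a union of such rectangles and a subset of one more. Corollary 1 gives $\kappa_*\le(k+1)2^{-k}$, so the right side of (5) is at most $k+O(\log k)$. ∎

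### 4.2 Functional dependence

Let $c_m$ be the infimum of $\kappa(X,g(X))$ over real random variables $X$ and functions $g$ such that $g(X)$ has no atoms and the line splits into at most $m$ intervals on which $g$ is monotone.

**Corollary 3.** *For every $m\ge1$,*

$$\frac1{4096\,m}\le c_m\le\frac1{4m}.$$

*Proof.* Cut the range of $Y=g(X)$ into $16$ equally likely bins. Their preimages split the line into at most $16m$ intervals. The endpoints have probability zero, because $X$ also has no atoms. This gives a grid with $B\le256m$ and $I(\bar X;\bar Y)=4$. By (5), $64\sqrt{m\kappa}\ge1$.

For the upper bound, let $X$ be uniform on $(0,1)$ and let $Y$ be the fractional part of $mX$. If $t$ is the fractional part of $mu$, then

$$0\le F_{X,Y}(u,v)-uv=\frac{\min\{t,v\}-tv}m\le\frac1{4m}.$$

Recalibration preserves the number of monotone pieces and the absence of atoms, so Corollary 1 completes the proof. ∎

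In particular, $\kappa(X,g(X))\ge2^{-12}/m$ for every polynomial $g$ of degree $m\ge1$ and every atomless $X$, however heavy its tails.

### 4.3 Gaussian vectors

Whether a dependence can be hidden is not determined by its strength. Multiply two independent uniform variables on $(0,1)$ by the same independent fair sign. The resulting pair has correlation $3/4$, and its dependence can be hidden by Theorem 2. On the other hand, arbitrarily weak Gaussian dependence cannot be hidden.

**Corollary 4.** *If $(X,Y)$ is jointly Gaussian and $X,Y$ are not independent, then $\kappa_*(X,Y)>0$.*

*Proof.* Dropping coordinates cannot increase $\kappa_*$. We may therefore assume that $X$ and $Y$ are standard normal scalars with correlation $\rho\ne0$. Theorem 1 covers $|\rho|=1$. Let $|\rho|<1$, and suppose that folds $\sigma$ for $X$ and $\tau$ for $Y$ make them independent.

For each arc $J$ of $\sigma$, define the continuously differentiable function

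$$G_J(y):=\mathbb P(X\in J,\,Y\le y)-\mathbb P(X\in J)\,\mathbb P(Y\le y).$$

Its increment over every $\tau$-invariant interval is zero. We claim that a single point $y_0$ satisfies $G_J'(y_0)=0$ for all $J$.

If some point has an arc of $\tau$ in each of its neighbourhoods, that point works by Rolle's theorem. Otherwise we show that $\tau$ fixes an open interval pointwise. This is clear if $\tau$ has no arcs. If it has one, then by compactness the lengths of the arcs inside it have an infimum $\delta>0$. Choose among them an arc $[a,b]$ with $b-a<2\delta$. A point of $(b-\delta,a+\delta)$ has its image in $[a,b]$ at distance less than $\delta$, so it is fixed. Every $G_J$ is constant on this interval, which proves the claim.

The claim says that the conditional law $N(\rho y_0,1-\rho^2)$ and the law $N(0,1)$ give the same mass to every arc of $\sigma$. With $\Phi$ the standard normal distribution function, it follows that

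$$x\mapsto\Phi\Big(\frac{x-\rho y_0}{\sqrt{1-\rho^2}}\Big)-\Phi(x)$$

is $\sigma$-invariant. The set where this function is positive is a half-line $(x_1,\infty)$, which is therefore $\sigma$-invariant. By symmetry, some half-line $(y_1,\infty)$ is $\tau$-invariant.

The events $\{X>x_1\}$ and $\{Y>y_1\}$ are then independent. This is impossible, because $\mathbb P(X>x_1\mid Y=y)$ is strictly monotone in $y$. ∎

### 4.4 Class labels

Daniušis et al. (2022) use KacIM between features and one-hot labels as a training objective. Theorem 2 determines how much predictive accuracy can be hidden from it.

**Corollary 5.** *Let $Y$ encode $K$ equally likely classes. If $\kappa_*(X,Y)=0$, then no classifier based on $X$ has accuracy above $2^{d_X}/K$. For $K=2^{d_X}$, accuracy $1$ is possible with $\kappa_*(X,Y)=0$.*

*Proof.* The folds fix the values of $Y$, so $Y$ is independent of the folded features. Given the folded features, $X$ has at most $2^{d_X}$ possible values. The prediction thus lies in a list of at most $2^{d_X}$ labels that is independent of $Y$, which proves the bound.

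For the last claim, let $X$ be uniform on $(-1,1)^{d_X}$ and let $Y$ encode its orthant. Use the fold $x\mapsto-x$ on the features and the identity on the labels. ∎

A scalar feature can therefore hide a perfect separation of two balanced classes, but not of three.

## 5 Conclusion

**Results.** Increasing changes of the coordinates can hide exactly $d_X+d_Y$ bits of mutual information from KacIM. The upper bound follows from inequality (5), which holds for every distribution and has an optimal additive term and an optimal dependence on the number of cells. A dependence can be hidden precisely when non-crossing folds that fix the atoms remove it.

**Limitations.** Our statements concern the population measure and do not address its estimation. We have not optimized the factor $2^d$ in (5) or the constants in Corollary 3. Theorem 2 decides whether $\kappa_*$ vanishes but does not evaluate it when it is positive. The recalibrations in its proof have slopes ranging over many orders of magnitude, so they describe a worst case.

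**Potential applications and future work.** When KacIM is used as an independence penalty, (5) bounds the information remaining at a given resolution, whatever marginal distributions the encoder produces. Theorem 2 describes how monotone layers could make such a penalty vanish while preserving information. The exact value of $c_1$, and that of $\kappa_*$ for a Gaussian pair, remain open.
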